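# Time changes of inertial reflected Krasnosel'skiĭ-Mann iterations with applications to monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper compares inertial and reflected Krasnosel'skiĭ-Mann iterations with constant parameters on each individual nonexpansive mapping of a Hilbert space. We attach a speed and an index to every stable stationary method, where stability is equivalent to the usual $O(n^{-1/2})$ residual bound. We prove that the method follows an implicit flow for all time, within a universal multiple of its initial residual. Two stable methods follow each other in this sense, after a change of time, if and only if their indices agree. Classical inertia thus gives a slowed-down Krasnosel'skiĭ-Mann iteration with a larger relaxation parameter. A suitably relaxed reflected step reproduces the Douglas-Rachford iteration at $(1+\sqrt5)/2$ times its speed. Every factor below 2 can be reached, and no deterministic black-box algorithm reaches 2. On every mapping with a fixed point, all stable methods have the same polynomial orders of convergence, uniformly on balls around a fixed point. For equal indices we determine the ratio of the asymptotic constants.

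**KEYWORDS** Inertial reflected step; Krasnosel'skiĭ-Mann iteration; Yosida approximation; time change; operator splitting methods

**2020 MSC CLASSIFICATIONS** 47H05; 47H09; 47H20; 47J25; 65K15

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. The fixed point set $F(T)$ may be empty. When it is not, $d(x)$ denotes the distance from $x$ to $F(T)$. The Krasnosel'skiĭ-Mann iteration [1,2] with parameter $\beta\in(0,1)$ is
$$x_{n+1}=T_\beta x_n,\qquad T_\beta:=(1-\beta)I+\beta T.\tag{1}$$
The proximal point and Douglas-Rachford methods correspond to $\beta=\frac12$.

Many attempts to speed up (1) are instances of the scheme of Dong et al. [3], which we write with constant parameters and $x_{-1}=x_0$:
$$\begin{cases}z_n=x_n+\delta(x_n-x_{n-1})\\ y_n=x_n+\theta(x_n-x_{n-1})\\ x_{n+1}=(1-\alpha)y_n+\alpha Tz_n.\end{cases}\tag{2}$$
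The case $\delta=\theta$ is the classical inertial iteration [4–6]. The case $\delta=1$, $\theta=0$ is the reflected iteration of Iyiola et al. [7].

Izuchukwu and Shehu [8] derived the case $\delta=1$ from an implicit dynamical system. They proved weak convergence under conditions which, for constant parameters, read
$$0<\alpha\le\frac1{1+\epsilon},\qquad 0\le\theta<1-\sqrt{2/\epsilon},\qquad \epsilon>2.\tag{3}$$
Cortild and Peypouquet [9] obtained larger ranges, including $\alpha<\frac12$ for the reflected iteration. Both papers report experiments in which reflection saves iterations. Theoretical comparisons have relied on spectral computations for affine mappings or on worst-case bounds [6,10]. Neither tells how two methods compare on a given nonlinear problem.

A natural approach is to compare both methods with the flow $\dot u=Tu-u$, $u(0)=x$, studied in [11]. The nonlinear Chernoff lemma [12] gives
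$$\|T^nx-u(n)\|\le\sqrt n\,\|x-Tx\|.\tag{4}$$
The factor $\sqrt n$ is too large for this purpose, because a slow rotation with residual $\varepsilon$ needs about $\varepsilon^{-2}$ steps to make progress. Better comparisons between iterations and flows are known for subdifferentials [13,14] and for square-summable step sizes [15]. Modified equations [16,17] describe momentum and related methods for smooth vector fields, with error estimates for small steps and bounded times. In particular, Kovachki and Stuart [16] interpret momentum as a rescaling of time. This leaves the following question.

*Question:* On a given nonexpansive mapping, how many steps of (1) is one step of (2) worth?

We answer it with an estimate like (4) that has no factor $\sqrt n$ and needs neither smoothness nor small steps. For example, let $\delta=1$, $\theta=0$, $\alpha=1/\sqrt5$ and $\varphi=(1+\sqrt5)/2$. Then, for every nonexpansive $T$, every $x_0$ and every $n$,
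$$\big\|z_n-T_{1/2}^{\lfloor\varphi n\rfloor}x_0\big\|\le4\|x_0-Tx_0\|.\tag{5}$$
Our results concern the stable stationary methods of Definition 2.2, which include (2) with $\delta=1$ under (3).

- Each such method stays within a constant multiple of its initial residual of an implicit flow, for all time. One number, the index, classifies the methods up to a change of time (Theorems 3.1 and 3.2).
- With this accuracy, (2) reproduces (1) at any speed ratio $s\in[1,1/\beta)$. No deterministic algorithm that accesses $T$ by evaluations attains $1/\beta$ (Corollary 3.3 and Theorem 3.4).
- For each $T$ with a fixed point, the polynomial orders of the error and of the residual, taken uniformly on a ball around a fixed point, do not depend on the method. For equal indices, the time change gives the exact ratio of the asymptotic constants and also governs slow linear rates (Theorems 3.5 and 3.6).

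Section 2 introduces the flows and the methods, and Section 3 contains the main results. Applications to monotone inclusions are in Section 4, examples in Section 5 and final remarks in Section 6.

We use standard facts on monotone operators from [18,19], and the following lemma. For a sequence $\{w_n\}_{n\ge0}$ in $H$, a power series $L(\zeta)=\sum_{k\ge0}\ell_k\zeta^k$ and a fixed $q\in(0,1)$, put
$$(L*w)_n:=\sum_{j=0}^n\ell_{n-j}w_j,\qquad [w]_n^2:=\sum_{j=0}^nq^{n-j}\|w_j\|^2 .$$

**Lemma 1.1:** *Suppose that the $\ell_k$ are real, $\ell_k=O(q^k)$ and $c:=\min_{|\zeta|=1}\operatorname{Re}L(\zeta)>0$. There is $C=C(L,q)$ such that, for $0\le m\le n$,*

(i) $\sum_{j=0}^n\langle w_j,(L*w)_j\rangle\ge c\sum_{j=0}^n\|w_j\|^2$;

(ii) $\sum_{j=m+1}^n\langle w_j,(L*w)_j\rangle\ge\frac c2\sum_{j=m+1}^n\|w_j\|^2-C[w]_m^2$;

(iii) $(1-q)\sum_{j\ge m}[w]_j^2=[w]_m^2+\sum_{j>m}\|w_j\|^2$.

***Proof:*** For (i), replace $w_j$ by $0$ for $j>n$ and use Parseval's identity. For (ii), apply (i) to the part of $w$ supported in $\{m+1,\dots,n\}$. The terms $w_0,\dots,w_m$ contribute to $(L*w)_j$ a vector of norm at most $Cq^{j-m}[w]_m$, and Young's inequality absorbs this contribution. Interchanging the sums gives (iii). ■

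## 2. Perspectives from dynamical systems

Let $\mathcal A$ be the operator with graph
$$\big\{\big(\tfrac12(z+Tz),\,z-Tz\big):z\in H\big\}.$$
It is monotone because $T$ is nonexpansive, and maximal because $I+\frac12\mathcal A$ is onto. Its zeros are the fixed points of $T$. For $\lambda>0$, the Yosida approximation $\mathcal A_\lambda$ is the $\frac1\lambda$-Lipschitz mapping defined by
$$f=\mathcal A_\lambda x\iff f\in\mathcal A(x-\lambda f).$$
In particular, $\mathcal A_{1/2}=I-T$. We write $\Phi_\lambda(t)x$ for the solution, with $u(0)=x$, of
$$\dot u=-\mathcal A_\lambda u,\qquad\text{equivalently}\qquad \dot u=-(I-T)\big(u+(\lambda-\tfrac12)\dot u\big).\tag{6}$$
After a rescaling of time, the system $\dot x+\alpha x=\alpha T(x+\dot x)$ of [8] is (6) with $\lambda=\frac12+\frac\alpha{1-\alpha}$. That system suggested our approach, although the iteration turns out to follow a different value of $\lambda$. The next estimates are classical [19].

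**Lemma 2.1:** *Let $\lambda,\nu>0$, $u(t)=\Phi_\lambda(t)x$ and $f(t)=\mathcal A_\lambda u(t)$. Then:*

(i) $\|\mathcal A_\lambda x\|\le\max\{1,\nu/\lambda\}\|\mathcal A_\nu x\|$;

(ii) $\lambda\|\dot f\|^2\le-\langle\dot f,f\rangle$ *almost everywhere, so that $\|f\|$ is nonincreasing and* $2\lambda\int_0^\infty\|\dot f\|^2\le\|f(0)\|^2$;

(iii) $\|u(t)-p\|^2+2\lambda\int_0^t\|f\|^2\le\|x-p\|^2$ *for* $p\in F(T)$.

***Proof:*** For $a=\mathcal A_\lambda x$ and $b=\mathcal A_\nu x$, monotonicity gives $\langle a-b,\lambda a-\nu b\rangle\le0$. Hence $(\|a\|-\|b\|)(\lambda\|a\|-\nu\|b\|)\le0$, which proves (i).

The curve $(u-\lambda f,f)$ is locally Lipschitz and lies in the graph of $\mathcal A$. Comparing nearby times gives $\langle\dot f,-f-\lambda\dot f\rangle\ge0$, which is (ii). Comparing with $(p,0)$ gives $\langle f,u-p\rangle\ge\lambda\|f\|^2$, which yields (iii). ■

**Definition 2.2:** A *stationary method* is an iteration
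$$z_n=z_0-\sum_{j=0}^{n-1}a_{n-j}\,g_j,\qquad g_j:=z_j-Tz_j,\tag{7}$$
whose real coefficients satisfy $a_k=h+O(q^k)$ for some $h\in\mathbb R$ and $q\in(0,1)$. Put
$$\ell_0:=\frac{1-h}2,\qquad \ell_k:=a_k-h\quad(k\ge1),\qquad L(\zeta):=\sum_{k\ge0}\ell_k\zeta^k.$$
We call $h$ the *speed* and $\lambda:=L(1)$ the *index* of the method. The method is *stable* if $h>0$ and $c:=\min_{|\zeta|=1}\operatorname{Re}L(\zeta)>0$.

The iteration (1) is stable, with speed $\beta$ and index $(1-\beta)/2$.

For (2), let $\mu:=(1-\alpha)\theta+\alpha\delta$, and assume $\alpha>0$ and $|\mu|<1$. Then $x_{n+1}-x_n=\mu(x_n-x_{n-1})-\alpha g_n$. Solving this recursion shows that $\{z_n\}$ satisfies (7) with $z_0=x_0$ and
$$h=\frac\alpha{1-\mu},\qquad L(\zeta)=\frac{1-h}2+\frac{(\alpha\delta-h\mu)\zeta}{1-\mu\zeta},\qquad 1-2\lambda=h\Big(\frac{1+\mu}{1-\mu}-2\delta\Big).\tag{8}$$
This $L$ maps the unit circle onto a possibly degenerate circle that is symmetric about the real axis. Hence $c=\min\{L(1),L(-1)\}$, and (2) is stable exactly when
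$$\lambda>0\qquad\text{and}\qquad\alpha(1+2\delta)<1+\mu.\tag{9}$$

From now on, $C$ denotes constants that depend only on the methods considered. They never depend on $H$, $T$, the starting point or the iteration counters. We set
$$U_n:=z_0-h\sum_{j<n}g_j,\qquad \rho_n:=[g]_n,\qquad \Delta g_n:=g_n-g_{n-1},$$
with $g_j=0$ for $j<0$. Thus $\rho_n$ measures the recent residuals, $\rho_0=\|g_0\|$ and $\|z_n-U_n\|\le C\rho_n$. It follows that $\|U_n-TU_n\|\le C\rho_n$. By (7),
$$g_n\in\mathcal Av_n,\qquad v_n:=z_n-\tfrac12g_n=U_n-\tfrac h2g_n-(L*g)_n.\tag{10}$$
The discrete counterpart of Lemma 2.1 is the following.

**Lemma 2.3:** *For a stable method and $0\le m\le n$:*

(i) $h\|g_n\|^2+2c\sum_{j=0}^n\|\Delta g_j\|^2\le\|g_0\|^2$;

(ii) $h\|g_n\|^2+c\sum_{j=m+1}^n\|\Delta g_j\|^2\le h\|g_m\|^2+C[\Delta g]_m^2$;

(iii) $\rho_n\le C\rho_m$ *and* $\sum_{j\ge m}[\Delta g]_j^2\le C\rho_m^2$;

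(iv) *if $p\in F(T)$ and $W_n:=d(z_n)+\rho_n$, then*
$$\|U_n-p\|\le\|z_0-p\|,\qquad W_n\le CW_m,\qquad \rho_n\le\frac{CW_m}{\sqrt{n-m+1}}.$$

***Proof:*** For $j\ge1$, (10) gives $v_j-v_{j-1}=-\frac h2(g_j+g_{j-1})-(L*\Delta g)_j$. By monotonicity,
$$\tfrac h2\big(\|g_j\|^2-\|g_{j-1}\|^2\big)+\langle\Delta g_j,(L*\Delta g)_j\rangle\le0.$$
For $j=0$ the left-hand side equals $\frac12\|g_0\|^2$. Summing and using Lemma 1.1 gives (i) and (ii). Since $[\Delta g]_m\le C\rho_m$, the right-hand side of (ii) is at most $C\rho_m^2$. Together with Lemma 1.1(iii), this proves (iii).

Next, $\langle g_j,v_j-p\rangle\ge0$ means that
$$\|U_{j+1}-p\|^2+2h\langle g_j,(L*g)_j\rangle\le\|U_j-p\|^2 .$$
Summing from $j=0$ gives the first assertion of (iv). Summing from $j=m+1$ gives, for $n>m$,
$$\|U_n-p\|^2+hc\sum_{j=m+1}^{n-1}\|g_j\|^2\le\|U_{m+1}-p\|^2+C\rho_m^2.\tag{11}$$
If $p$ is the fixed point nearest to $z_m$, the right-hand side is at most $CW_m^2$. Hence $W_n\le CW_m$. Finally, by (iii), Lemma 1.1(iii) and (11),
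$$(n-m+1)\rho_n^2\le C\sum_{j\ge m}\rho_j^2\le CW_m^2 .\qquad ■$$

Stability is a strict form of the circle criterion of control theory; see [20] for the use of such criteria in optimization. It excludes only methods whose worst-case rate is worse than that of (1).

**Proposition 2.4:** *A stationary method is stable if and only if there is $C$ such that $\|g_n\|\le Cd(z_0)/\sqrt{n+1}$ for all $H$, all nonexpansive $T$ with $F(T)\ne\emptyset$, all $z_0$ and all $n$. For a stable method and $F(T)\neq\emptyset$, $\{z_n\}$ converges weakly to a fixed point.*

***Proof:*** For a stable method the bound follows from Lemma 2.3(iv), since $W_0\le3d(z_0)$. Moreover $\rho_n\to0$, so (11) shows that $\lim\|z_n-p\|$ exists for every $p\in F(T)$. The demiclosedness of $I-T$ and Opial's lemma [18] give weak convergence.

Conversely, take $H=\mathbb C$, $z_0=1$ and $Tz=\frac{2\xi-1}{2\xi+1}z$ with $\operatorname{Re}\xi\ge0$. The assumed bound shows that $\hat g(\zeta):=\sum g_n\zeta^n$ satisfies $|\hat g(\zeta)|\le C(1-|\zeta|^2)^{-1/2}$ in the unit disc. By (7),
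$$(1-\zeta)\Big(\xi+\frac h2\,\frac{1+\zeta}{1-\zeta}+L(\zeta)\Big)\hat g(\zeta)=1.$$
Since $\xi$ is arbitrary in the closed right half-plane,
$$\frac h2\Pi(\zeta)+\operatorname{Re}L(\zeta)\ge\frac{\sqrt{\Pi(\zeta)}}C,\qquad \Pi(\zeta):=\frac{1-|\zeta|^2}{|1-\zeta|^2}.$$
Letting $\zeta\to1$ along the radius gives $h>0$. Letting $\zeta\to1$ along a circle on which $\Pi$ is a small positive constant gives $L(1)>0$. If $|\zeta_0|=1$ and $\zeta_0\ne1$, then $\Pi(r\zeta_0)$ has exact order $1-r$ as $r\uparrow1$, while $L(r\zeta_0)=L(\zeta_0)+O(1-r)$. Hence $\operatorname{Re}L(\zeta_0)>0$. ■

## 3. Main results

We first show that a stable method follows the flow (6) for all time.

**Theorem 3.1:** *Consider a stable method with speed $h$ and index $\lambda$. For every nonexpansive $T$ and every $z_0$,*
$$\sup_{n\ge0}\|z_n-\Phi_\lambda(nh)z_0\|\le C\|z_0-Tz_0\|.$$
*More generally, fix $m\ge0$. For $t\ge mh$ let $u(t)=\Phi_\lambda(t-mh)U_m$, $f(t)=\mathcal A_\lambda u(t)$ and $g(t)=g_{\lfloor t/h\rfloor}$. Then*
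$$\sup_{n\ge m}\|z_n-u(nh)\|^2+\int_{mh}^\infty\|g-f\|^2\,dt\le C\rho_m^2.\tag{12}$$

***Proof:*** Define
$$e_n:=\lambda g_n-(L*g)_n=\sum_{i=0}^n\Big(\sum_{k>i}\ell_k\Big)\Delta g_{n-i}.$$
The second equality uses $\lambda=L(1)$. Thus $\|e_n\|\le C[\Delta g]_n$, and Lemma 2.3(iii) gives $\sum_{n\ge m}\|e_n\|^2\le C\rho_m^2$. By Lemma 2.1(i), we also have $\|f(mh)\|\le C\|U_m-TU_m\|\le C\rho_m$.

Let $w:=g-f$. On $I_n=[nh,(n+1)h]$, whose midpoint we denote by $t_n$, put $U(t):=U_n-(t-nh)g_n$. Then (10) reads
$$v_n=U(t)-\lambda g_n+e_n+(t-t_n)g_n.$$
We apply the monotonicity of $\mathcal A$ to the pairs $(v_n,g_n)$ and $(u-\lambda f,f)$. In the interior of $I_n$ this gives
$$\frac12\frac d{dt}\|U-u\|^2=-\langle w,U-u\rangle\le-\lambda\|w\|^2+\langle w,e_n\rangle+(t-t_n)\langle w,g_n\rangle.\tag{13}$$

Estimating the last term by its absolute value would bring back the factor $\sqrt n$ of (4). We integrate it by parts instead. The function $\chi(t):=\frac12(t-nh)((n+1)h-t)$ vanishes at the ends of $I_n$, and satisfies $\dot\chi=t_n-t$ and $0\le\chi\le h^2/8$. Since $\dot w=-\dot f$ and $g_n=f+w$ inside $I_n$,
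$$\int_{I_n}(t-t_n)\langle w,g_n\rangle\,dt=-\int_{I_n}\chi\langle\dot f,f\rangle\,dt-\int_{I_n}\chi\langle\dot f,w\rangle\,dt.$$
By Lemma 2.1(ii), $-\langle\dot f,f\rangle$ is nonnegative, and its integral over $[mh,\infty)$ is at most $\frac12\|f(mh)\|^2$.

Now integrate (13) over $[mh,nh]$, and note that $U(mh)=u(mh)$. With $Y^2:=\int_{mh}^{nh}\|w\|^2$, the Cauchy-Schwarz inequality and Lemma 2.1(ii) give
$$\frac12\|U_n-u(nh)\|^2+\lambda Y^2\le\Theta Y+\frac{h^2}{16}\|f(mh)\|^2,\tag{14}$$
where
$$\Theta:=\Big(h\sum_{j\ge m}\|e_j\|^2\Big)^{1/2}+\frac{h^2}{8\sqrt{2\lambda}}\|f(mh)\|\le C\rho_m.$$
Hence $Y$ and $\|U_n-u(nh)\|$ are at most $C\rho_m$. Since $\|z_n-U_n\|\le C\rho_n\le C\rho_m$, (12) follows. The first assertion is the case $m=0$. ■

For $m=0$ the constants are explicit. Put $\kappa:=\sum_kk|\ell_k|$ and $\omega:=\max\{1,1/(2\lambda)\}$. Young's convolution inequality and Lemma 2.3(i) give $\sum\|e_j\|^2\le\kappa^2\|g_0\|^2/(2c)$. Also $\|f(0)\|\le\omega\|g_0\|$. Maximizing $\Theta Y-\lambda Y^2$ in (14), we obtain
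$$\|U_n-\Phi_\lambda(nh)z_0\|^2\le\left[\frac1{2\lambda}\Big(\kappa\sqrt{\frac h{2c}}+\frac{h^2\omega}{8\sqrt{2\lambda}}\Big)^2+\frac{h^2\omega^2}8\right]\|g_0\|^2.\tag{15}$$

**Theorem 3.2:** *Let $M$ and $M'$ be stable methods with iterates $z_n,z_n'$, speeds $h,h'$ and indices $\lambda,\lambda'$. Put $s:=h/h'$. The following are equivalent, where the bounds are required for all $H$, all nonexpansive $T$, all $z_0=z_0'$ and all $n$:*

(a) $\lambda=\lambda'$;

(b) $\|z_n-z'_{\lfloor sn\rfloor}\|\le C\|z_0-Tz_0\|$ *for some $C$;*

(c) $\inf_k\|z_n-z'_k\|\le C\|z_0-Tz_0\|$ *for some $C$.*

*If they hold and $M'$ is started instead at $z_0'=U_m$, then*
$$\sup_{n\ge0}\|z_{m+n}-z'_{\lfloor sn\rfloor}\|\le C\rho_m.\tag{16}$$

***Proof:*** Assume (a), and let $z'_0=U_m$ and $k=\lfloor sn\rfloor$. By Theorem 3.1, $z_{m+n}$ and $z_k'$ lie within $C\rho_m$ of $\Phi_\lambda(nh)U_m$ and $\Phi_\lambda(kh')U_m$, respectively. The two times differ by less than $h'$, and the velocity of the flow is at most $C\rho_m$. This proves (16), and $m=0$ gives (b). Clearly (b) implies (c).

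Assume (c). Given $n$, put $\varepsilon=(nh)^{-1/2}$. On $H=\mathbb C\times\mathbb R$ take $\mathcal A(x,y)=(i\varepsilon x,\varepsilon^2y)$, $T=I-\mathcal A_{1/2}$ and $z_0=(1,1)$. Then $T$ is nonexpansive and $\|g_0\|=O(\varepsilon)$. The two components of $\Phi_\nu(t)z_0$ have moduli
$$\exp\Big(-\frac{\nu\varepsilon^2t}{1+\nu^2\varepsilon^2}\Big)\qquad\text{and}\qquad\exp\Big(-\frac{\varepsilon^2t}{1+\nu\varepsilon^2}\Big).$$
By (c) and Theorem 3.1, there are integers $k_n$ with $\|\Phi_\lambda(nh)z_0-\Phi_{\lambda'}(k_nh')z_0\|\to0$. The second components force $\varepsilon^2k_nh'\to1$. The first components then give $e^{-\lambda}=e^{-\lambda'}$. ■

When these conditions hold, we say that $M$ *reproduces $M'$ at speed ratio $s$*.

**Corollary 3.3:**

(a) *Let $\delta=\theta\in(0,1)$ in (2), and suppose that*
$$\beta:=\frac{\alpha(1-\theta+2\theta^2)}{(1-\theta)^2}\in(0,1).$$
*Then (2) reproduces (1) at speed ratio $\dfrac{1-\theta}{1-\theta+2\theta^2}<1$.*

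(b) *Let $\beta\in(0,1)$ and $1\le s<1/\beta$. Then (2) reproduces (1) at speed ratio $s$ if*
$$h=s\beta,\qquad\theta=0,\qquad\delta=\frac{h-\beta}{2h(1-h)},\qquad\alpha=\frac h{1+\delta h}.\tag{17}$$

(c) *In (17), the reflected step $\delta=1$ corresponds to $s=\dfrac{1+\sqrt{1+8\beta}}{4\beta}$. For $\beta=\frac12$ this gives $s=\varphi$ and $\alpha=1/\sqrt5$, and (5) holds.*

***Proof:*** (a) Here $\mu=\theta$, and (8) gives $1-2\lambda=\beta$. Since $\alpha\delta-h\mu<0$, we have $L(-1)>L(1)>0$. So the method is stable, and the speed ratio is $h/\beta$.

(b) Here $\mu=\delta h/(1+\delta h)$. By (8), the speed is $h$ and $1-2\lambda=h-2\delta h(1-h)=\beta$. The second condition in (9) reduces to $h<1$.

(c) The equation $\delta=1$ is $2h^2-h=\beta$, which gives the stated values. For $\beta=\frac12$ both methods have $\lambda=\frac14$ and $\omega=2$. For the reflected method, (8) gives
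$$0.8<h<0.81,\qquad c>0.036,\qquad\kappa<0.28,\qquad\sum_{k\ge1}|\ell_k|<0.16.$$
Hence (15) gives $\|U_n-\Phi_{1/4}(nh)x_0\|\le1.8\|g_0\|$, and Lemma 2.3(i) gives $\|z_n-U_n\|\le0.2\|g_0\|$. For (1) we have $\kappa=0$, and (15) becomes
$$\|T_{1/2}^kx_0-\Phi_{1/4}(k/2)x_0\|\le\tfrac38\|g_0\|.\tag{18}$$
For $k=\lfloor\varphi n\rfloor$, the times $nh$ and $k/2$ differ by at most $\frac12$. The velocity of the flow is at most $2\|g_0\|$. Adding the four errors proves (5). ■

The restriction $s<1/\beta$ cannot be removed, even by adaptive or nonlinear methods. The proof uses the resisting oracle technique [21] with a shift mapping, as in [22].

**Theorem 3.4:** *Let $\beta\in(0,1)$ and let $H$ be infinite-dimensional. There is $c_\beta>0$ with the following property for all sufficiently large $n$. For every deterministic algorithm that accesses $T$ through at most $\beta n+1$ evaluations, there is a nonexpansive $T$ with $F(T)\neq\emptyset$ and $\|T0\|=1$ for which the output $\bar x$ satisfies*
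$$\|\bar x-T_\beta^n0\|\ge c_\beta n^{1/4}.$$

***Proof:*** For orthonormal vectors $b_1,\dots,b_n$, the affine mapping
$$Tx:=b_1+\sum_{j=1}^{n-1}\langle x,b_j\rangle b_{j+1}$$
is nonexpansive and fixes $b_1+\dots+b_n$. Choose $b_k$ when the $k$th query is made, orthogonal to the first $k$ queries and to $b_1,\dots,b_{k-1}$. After the output is announced, choose the remaining $b_j$ orthogonal to all queries and to $\bar x$. The $k$th answer involves only $b_1,\dots,b_k$, so this construction is consistent.

We have $T^k0=b_1+\dots+b_k$ for $k\le n$. Since $T$ is affine, $\langle T_\beta^n0,b_j\rangle=\mathbb P(Z\ge j)$, where $Z$ is binomial with parameters $n$ and $\beta$. Therefore
$$\|\bar x-T_\beta^n0\|^2\ge\sum_{j>\beta n+1}\mathbb P(Z\ge j)^2\ge(\sqrt n-2)\,\mathbb P(Z\ge\beta n+\sqrt n)^2 .$$
By the central limit theorem, the last probability has a positive limit. ■

We now turn to accuracies far below the initial residual. Fix $T$ with $F(T)\ne\emptyset$, and a closed ball $\mathcal B$ centred at a fixed point. For a stable method $M$ and for the flow, define the error and residual curves
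$$E_M(n):=\sup_{z_0\in\mathcal B}d(z_n),\qquad R_M(n):=\sup_{z_0\in\mathcal B}\|z_n-Tz_n\|,$$
$$E_\lambda(t):=\sup_{x\in\mathcal B}d(\Phi_\lambda(t)x),\qquad R_\lambda(t):=\sup_{x\in\mathcal B}\|\mathcal A_\lambda\Phi_\lambda(t)x\|.$$
No supremum over $T$ is taken. By Lemmas 2.1 and 2.3, these functions are bounded, $E_\lambda$ and $R_\lambda$ are nonincreasing, and the points $U_m$ and $\Phi_\lambda(t)x$ remain in $\mathcal B$.

**Theorem 3.5:** *Let $M$ and $M'$ be stable methods, let $r>0$, and let $X$ stand for either $E$ or $R$.*

(a) *If $M$ has speed $h$ and index $\lambda$, then, in $[0,\infty]$,*
$$\limsup_{n\to\infty}\,(nh)^rX_M(n)=\limsup_{t\to\infty}\,t^rX_\lambda(t).$$
*In particular, if $M$ reproduces $M'$ at speed ratio $s$, then*
$$\limsup_{n\to\infty}n^rX_M(n)=s^{-r}\limsup_{n\to\infty}n^rX_{M'}(n).$$

(b) *Whatever the two indices are, $X_M(n)=O(n^{-r})$ if and only if $X_{M'}(n)=O(n^{-r})$.*

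***Proof:*** (a) Put $P(m):=\sup_{z_0\in\mathcal B}\rho_m$. We claim that, for $m\ge1$ and $n\ge2m$,
$$E_M(n)\le E_\lambda((n-m)h)+CP(m),\tag{19}$$
$$R_M(n)\le R_\lambda((n-2m)h)+Cm^{-1/2}P(m),\tag{20}$$
$$E_\lambda((n+m)h)\le E_M(n)+CR_\lambda(mh),\tag{21}$$
$$R_\lambda((n+2m)h)\le\max_{n\le k<n+m}R_M(k)+Cm^{-1/2}R_\lambda(mh).\tag{22}$$

Inequality (19) is immediate from (12). For (20), apply Lemma 2.3(ii) between $k$ and $n$, and average over $n-m\le k<n$. With Lemma 2.3(iii), this gives
$$\|g_n\|^2\le\frac1{mh}\int_{(n-m)h}^{nh}\|g\|^2\,dt+\frac Cm\rho_m^2.$$
By (12), the root mean squares of $g$ and $f$ on this interval differ by at most $Cm^{-1/2}\rho_m$. Since $\|f\|$ is nonincreasing, (20) follows.

For (21) and (22), start $M$ at $z_0=\Phi_\lambda(mh)x$ with $x\in\mathcal B$, so that $\|g_0\|\le CR_\lambda(mh)$. Apply (12) from the initial index $0$. Its first term gives (21). Its second term, restricted to $[nh,(n+m)h]$, gives (22).

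Lemmas 2.3(iv) and 2.1 also yield
$$P(m)\le\frac C{\sqrt m}\big(E_M(\lfloor m/2\rfloor)+P(\lfloor m/2\rfloor)\big),\qquad R_\lambda(t)\le\frac{E_\lambda(t/2)}{\sqrt{\lambda t}}.$$
Moreover $R_M\le2E_M$ and $P(m)^2\le\sum_{j\le m}q^{m-j}R_M(j)^2$. Consequently, each of (19)–(22) has the following property. If the function on its left is $O(n^{-r'})$ for some $r'\ge0$, then its last term is $O(m^{-r'-1/2})$.

Take one of these inequalities, and suppose that the function in the first term on its right is $O(n^{-r})$. Choose $m=\lceil\varepsilon n\rceil$ with $0<\varepsilon<\frac14$. Any decay exponent $r'$ of the function on the left then improves to $\min\{r,r'+\frac12\}$. For the flow, monotonicity extends the bound to all real times.

Starting from $r'=0$, we reach $r'=r$ after finitely many improvements, and the last term is then $o(n^{-r})$. Multiply by $(nh)^r$, let $n\to\infty$, and then let $\varepsilon\to0$. Thus each of the two upper limits in (a) is bounded by the other whenever the latter is finite. This proves (a).

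(b) By (a), it suffices to show that $X_\nu(t)=O(t^{-r})$ implies $X_\lambda(t)=O(t^{-r})$ for all $\lambda,\nu>0$. Let $u$ and $\tilde u$ be the flows with indices $\lambda$ and $\nu$ from the same $x\in\mathcal B$. Put $f=\mathcal A_\lambda u$ and $\tilde f=\mathcal A_\nu\tilde u$. By monotonicity,
$$\frac12\frac d{dt}\|u-\tilde u\|^2\le-\langle f-\tilde f,\lambda f-\nu\tilde f\rangle\le\frac{(\lambda-\nu)^2}{4\nu}\|f\|^2.\tag{23}$$

Consider first $X=E$, and let $K=(\lambda-\nu)^2/(2\lambda\nu)$. By (23) and Lemma 2.1(iii),
$$d(u(t))^2\le2E_\nu(t)^2+K\big(d(x)^2-d(u(t))^2\big).$$
Taking $x\in\Phi_\lambda(\tau)\mathcal B$ and $t=\varepsilon\tau$, we get
$$E_\lambda((1+\varepsilon)\tau)^2\le\frac K{1+K}E_\lambda(\tau)^2+2E_\nu(\varepsilon\tau)^2.$$
Choose $\varepsilon>0$ with $(1+\varepsilon)^{2r}K/(1+K)<1$. Then $\tau^{2r}E_\lambda(\tau)^2$ is bounded along $\tau=(1+\varepsilon)^k$, and hence for all $\tau$ by monotonicity.

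For $X=R$, let $\Gamma=\max\{\lambda/\nu,\nu/\lambda\}$. By (23), $\int_0^t\langle f-\tilde f,\lambda f-\nu\tilde f\rangle\le0$. The argument of Lemma 2.1(i), carried out in $L^2(0,t;H)$, gives $\int_0^t\|f\|^2\le\Gamma^2\int_0^t\|\tilde f\|^2$. Take $x\in\Phi_\lambda(t)\mathcal B$, so that $\|\tilde f(0)\|\le\Gamma R_\lambda(t)$. Splitting the last integral at $\varepsilon t$ yields
$$R_\lambda(2t)^2\le\varepsilon\Gamma^4R_\lambda(t)^2+\Gamma^2R_\nu(\varepsilon t)^2.$$
Choose $\varepsilon>0$ with $4^r\varepsilon\Gamma^4<1$, and conclude along $t=2^k$ as before. ■

The same speed ratio governs ill-conditioned problems with linear convergence.

**Theorem 3.6:** *Suppose that $M$ reproduces $M'$ at speed ratio $s$. Let $K\ge1$ and $\varepsilon\in(0,1)$. There are $\eta_0,K_1>0$, depending only on $K$, $\varepsilon$ and the two methods, with the following property. If $0<\eta\le\eta_0$ and*
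$$d(z'_n)\le Ke^{-\eta n}d(z_0')\qquad\text{for all }z'_0\in\mathcal B,\ n\ge0,$$
*then*
$$d(z_n)\le K_1e^{-(1-\varepsilon)s\eta n}d(z_0)\qquad\text{for all }z_0\in\mathcal B,\ n\ge0.$$

***Proof:*** Let $\eta\le1$ and $k\ge1$. Start $M'$ at $U_{m+k}\in\mathcal B$. By (16) and Lemma 2.3(iv),
$$W_{m+k+n}\le C\big(Ke^{-s\eta n}+k^{-1/2}\big)W_m.$$
Choose $\tau\ge1$ with $2CK\le e^{\varepsilon\tau/2}$. Put $k=\lceil e^{2\tau}\rceil$, $n=\lceil\tau/(s\eta)\rceil$ and $N=k+n$. For small $\eta$ we have $s\eta N\le(1+\varepsilon/2)\tau$, and so
$$W_{m+N}\le e^{-(1-\varepsilon/2)\tau}W_m\le e^{-(1-\varepsilon)s\eta N}W_m.$$
Iterate this inequality and use Lemma 2.3(iv) between consecutive multiples of $N$. The result follows because $s\eta N\le2\tau$ and $W_0\le3d(z_0)$. ■

**Remark 3.7:** Let $\delta=1$ and assume (3). Then $\alpha<\frac13$ and
$$(1-\mu)^2=(1-\alpha)^2(1-\theta)^2>2\alpha(1-\alpha)>4\alpha^2.$$
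It follows that $\alpha(3\mu-1)<\alpha(2-6\alpha)<(1-\mu)^2$, which means $\lambda>0$. Also $3\alpha<1+\mu$. So our results cover all constant parameters admitted in [8].

The same display gives $h<\frac12$. The gain over $T_{1/2}$ in (5) therefore occurs outside the range (3).

## 4. Applications

Let $A,B:H\to2^H$ be maximal monotone, and let $D:H\to H$ be $\sigma$-cocoercive. Consider the problem
$$\text{find }x\in H\text{ such that }0\in Ax+Bx+Dx.\tag{24}$$
Write $J_{\gamma A}=(I+\gamma A)^{-1}$. Davis and Yin [23] proved that, for $\gamma\in(0,2\sigma)$, the mapping
$$S:=J_{\gamma A}(2J_{\gamma B}-I-\gamma DJ_{\gamma B})+I-J_{\gamma B}$$
equals $T_\beta$ for a nonexpansive $T$ and $\beta=2\sigma/(4\sigma-\gamma)$. They also showed that $J_{\gamma B}(F(S))$ is the solution set of (24).

The case $B=0$ is forward-backward splitting. The case $D=0$ is Douglas-Rachford splitting, where any $\gamma>0$ is allowed and $\beta=\frac12$. With $\theta=0$ and $x_{-1}=x_0$, (2) becomes
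$$\begin{cases}z_n=x_n+\delta(x_n-x_{n-1})\\ p_n=J_{\gamma B}z_n\\ p_n'=J_{\gamma A}(2p_n-z_n-\gamma Dp_n)\\ x_{n+1}=(1-\alpha)x_n+\alpha z_n+\frac\alpha\beta(p_n'-p_n).\end{cases}\tag{25}$$
One step uses the same operator evaluations as one application of $S$.

**Theorem 4.1:** *Let $1\le s<1/\beta$, and choose $\alpha,\delta$ by (17). Whether or not (24) has a solution,*
$$\|p_n-J_{\gamma B}S^{\lfloor sn\rfloor}x_0\|\le\|z_n-S^{\lfloor sn\rfloor}x_0\|\le C\|x_0-Sx_0\|\qquad(n\ge0),$$
*where $C$ depends only on $s$ and $\beta$. For Douglas-Rachford splitting with $\delta=1$ and $\alpha=1/\sqrt5$, one may take $s=\varphi$ and $C=8$.*

*If (24) has a solution, then $\{z_n\}$ converges weakly to a point $z^*$ such that $J_{\gamma B}z^*$ solves (24). In this case Theorems 3.5 and 3.6 apply with speed ratio $s$.*

***Proof:*** Apply Corollary 3.3 and Proposition 2.4, using $x_0-Sx_0=\beta(x_0-Tx_0)$ and the nonexpansiveness of $J_{\gamma B}$. ■

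We also obtain a time-uniform estimate for the proximal point method.

**Proposition 4.2:** *Let $A$ be maximal monotone and $\gamma>0$. Let $u$ solve $\dot u=-A_{\gamma/2}u$ with $u(0)=x$. Then*
$$\sup_{n\ge0}\|J_{\gamma A}^nx-u(n\gamma)\|\le\tfrac34\|x-J_{\gamma A}x\|.$$

***Proof:*** For $T=2J_{\gamma A}-I$ we have $\mathcal A=2\gamma A$ and $\mathcal A_{1/4}=2\gamma A_{\gamma/2}$. The assertion is therefore (18). ■

**Remark 4.3:** A stable method of index $\lambda<\frac12$ reproduces (1) with $\beta=1-2\lambda$. For an arbitrary index, Theorem 3.1 and Proposition 4.2 give
$$\big\|z_n-J_{2\lambda\mathcal A}^{\lfloor nh/(2\lambda)\rfloor}z_0\big\|\le C\|z_0-Tz_0\|.$$
In this sense, every stable stationary method is a time change of a proximal point method.

## 5. Examples

**Example 5.1:** Consider the slow contraction given by $\mathcal Ax=\varepsilon x$ on $\mathbb R$, and the slow rotation given by $\mathcal Ax=i\varepsilon x$ on $\mathbb C$. By Theorem 3.1, the numbers of steps needed to halve the error are asymptotic, as $\varepsilon\to0$, to
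$$\frac{\log2}{h\varepsilon}\qquad\text{and}\qquad\frac{\log2}{h\lambda\varepsilon^2},$$
respectively. The gains over (1) with $\beta=\frac12$ are therefore $2h$ and $8h\lambda$. Table 1 lists these values, computed from (8).

**Table 1.** Asymptotic gain over the iteration of $T_{1/2}$.

| Method $(\alpha,\theta,\delta)$ | $h$ | $\lambda$ | Contraction | Rotation |
|---|---|---|---|---|
| Relaxed $(9/10,\,0,\,0)$ | $9/10$ | $1/20$ | $1.8$ | $0.36$ |
| Inertial $(1/4,\,1/3,\,1/3)$ | $3/8$ | $1/4$ | $0.75$ | $0.75$ |
| Reflected $(1/3,\,0,\,1)$ | $1/2$ | $1/2$ | $1$ | $2$ |
| Reflected $(1/\sqrt5,\,0,\,1)$ | $\varphi/2$ | $1/4$ | $\varphi$ | $\varphi$ |
| Choice (17), $(3/10,\,0,\,20/9)$ | $9/10$ | $1/4$ | $1.8$ | $1.8$ |

A larger relaxation parameter gains on one problem and loses on the other, because it changes the index. In the rows with $\lambda=\frac14$, the same factor applies to every nonexpansive mapping, in the sense of Theorems 3.2, 3.5 and 3.6.

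**Example 5.2:** For $T=-I$, the iteration of $T_{1/2}$ reaches the fixed point in one step. The reflected iteration with $\alpha=1/\sqrt5$ becomes $x_{n+1}=(1-3\alpha)x_n+\alpha x_{n-1}$. Both characteristic roots are nonzero, so it converges only linearly from $x_0\ne0$. Hence neither the error term in (5) nor the restriction to small $\eta$ in Theorem 3.6 can be dropped.

## 6. Final remarks

Up to an error of the size of the residual, a stable stationary method is determined by two numbers. The index selects the path, and the speed says how fast the path is traversed. Relative to the Krasnosel'skiĭ-Mann iteration on the same path, classical inertia is slower. Extrapolating the argument of $T$ can make it faster by any factor below the sharp limit $1/\beta$.

Our results are restricted to constant parameters, one evaluation per step and Hilbert spaces. They do not cover the variable relaxation parameters of [8], or nonstationary schemes with a better worst-case order such as those in [22,24]. It remains open whether these admit similar descriptions, and whether a larger index at equal speed can worsen the constants in Theorem 3.5 for a nonlinear mapping.
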